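# False Locks and a Sharp Gain Condition for Velocity-aided Attitude Observers with Unequal Pitch and Roll Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua, Martin and Hamel proved that a constant-gain invariant observer for velocity-aided attitude estimation is almost globally asymptotically stable when $gk_1^r\le k_1^vk_2^v$. That observer has identical pitch and roll gains. We study how much of the result survives when the two channels are tuned separately, as the earlier observer of Bonnabel, Martin and Rouchon allows. If each channel satisfies the condition with its right-hand side halved, almost global stability holds for every positive yaw gain and every non-vertical magnetic field. No factor larger than $1/2$ is valid for all fields. For every field with three nonzero components, we construct high-gain tunings that satisfy the original condition, have an arbitrarily small relative mismatch between the channels, and fail on an open set of initial conditions. On this set, the estimated vertical stays locked near the magnetic field line.

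## I. Introduction

An accelerating vehicle cannot read the gravity direction from its accelerometers alone. A common remedy is to combine an Inertial Measurement Unit (IMU) with a sensor of the body-frame velocity, and to add a magnetometer for heading. Invariant observers suit this task because their error dynamics do not depend on the vehicle's motion.

Bonnabel, Martin and Rouchon [1], [2] introduced such an observer, with constant gain matrices that allow pitch, roll, vertical velocity and heading to be tuned separately. They proved local exponential convergence and, on the basis of simulations, conjectured almost global convergence [2, Sec. III-C]. Hua, Martin and Hamel [3] proved almost global asymptotic stability for a subfamily, their Observer 1, under the condition
$$gk_1^r\le k_1^vk_2^v. \tag{1}$$
In this subfamily, pitch and roll share the same gains, and their estimates are globally decoupled from the magnetometer.

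Later global results keep this symmetry or change the observer. Benallegue et al. [4] treat $k_2^v=0$ under the condition $gk_1^r\le (k_1^v)^2$. Martin et al. [5] allow matrix gains and obtain global exponential convergence, but their estimate does not evolve on SO(3). The two-step observers of [4] and the observer of [6] carry an additional gravity state. To our knowledge, neither a global theorem nor a counterexample was available for the observer of [2] with unequal pitch and roll gains.

This paper provides both. All results assume exact measurements and a non-vertical magnetic field.

- If both channels satisfy (1) and $2gk_1^r\le k_1^v(k_1^v+k_2^v)$, the observer is almost globally asymptotically stable (Theorem 1). In particular, $gk_1^r\le\frac12k_1^vk_2^v$ on each channel suffices.
- For a unit field $m$ with $m_1m_2\ne0$, the factor $1/2$ cannot be raised above $1/(1+|m_3|)$, even if the relative mismatch between the channels is arbitrarily small (Theorem 2 and Corollary 1). The counterexamples use high gains. Thus $1/2$ is the best factor valid for all fields.
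- Every pitch tuning with $2gk_1^r>k_1^v(k_1^v+k_2^v)$ fails for some admissible roll tuning, some yaw gain and some nearly vertical field (Theorem 3).
- An explicit tuning of moderate size, which does not satisfy (1), fails for every field when the yaw gain is small (Proposition 2).

The conjecture of [2], read as a statement about all locally stabilizing constant gains, is therefore false. Our Lyapunov function modifies the one in [3]. The counterexamples are rotating motions, trapped by standard perturbation arguments [8]. Attracting rotations have also been used to disprove almost global convergence for consensus on spheres [7].

## II. Preliminary Material

### A. Notation

- $\{e_1,e_2,e_3\}$ is the canonical basis of $\mathbb R^3$, with $e_3$ pointing down in the inertial frame. The matrix $y_\times$ is defined by $y_\times z=y\times z$.
- For $y\in\mathbb R^3$, we write $y_h\triangleq(y_1,y_2)^T$. The quarter turn of $\mathbb R^2$ is $J$, so that $Jy_h=(-y_2,y_1)^T$.
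- $R\in\mathrm{SO}(3)$ is the attitude. The linear and angular velocities in the body frame are $v$ and $\omega$. Estimates carry a hat.
- The *tilt error* is the angle between $\gamma\triangleq R^Te_3$ and $\hat\gamma\triangleq\hat R^Te_3$.
- An equilibrium is *almost globally asymptotically stable* (AGAS) if it is stable and attracts all initial conditions outside a set of measure zero.

### B. System Equations and Measurements

The model is that of [2], [3]:
$$\dot v=v\times\omega+a_{\mathcal B}+gR^Te_3,\qquad \dot R=R\omega_\times. \tag{2}$$
The sensors provide $v$, $\omega$, the specific acceleration $a_{\mathcal B}$, and $m_{\mathcal B}=R^Tm$. The inertial magnetic field $m$ is a known constant unit vector, and $m_h\neq0$ throughout.

## III. Observer with Separate Pitch and Roll Gains

### A. Invariant Observer and Error Dynamics

Let $x\triangleq\hat R(v-\hat v)$ and $\beta\triangleq\hat Rm_{\mathcal B}$. Consider the following constant-gain observer from the family of [2]:
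$$
\left\{\begin{aligned}
\dot{\hat v}&=\hat v\times\omega+a_{\mathcal B}+g\hat R^Te_3+\hat R^T\mathrm{diag}(n_1,n_2,n_3)\,x\\
\dot{\hat R}&=\hat R\omega_\times+\Omega_\times\hat R\\
\Omega&\triangleq(k_2x_2,\,-k_1x_1,\,r)^T,\qquad r\triangleq\lambda(m_2\beta_1-m_1\beta_2).
\end{aligned}\right. \tag{3}
$$
All six gains are positive. We call $(n_1,k_1)$ the pitch channel and $(n_2,k_2)$ the roll channel, with reference to the inertial axes. Observer 1 of [3] is the case
$$n_1=n_2=k_1^v+k_2^v,\qquad n_3=k_1^v,\qquad k_1=k_2=k_1^r,\qquad\lambda=k_2^r.$$
Imposing (1) on each channel is thus the case $c=1$ of
$$gk_i\le c\,n_3(n_i-n_3),\qquad i=1,2. \tag{$H_c$}$$
We also set $N\triangleq\mathrm{diag}(n_1,n_2)$, $K\triangleq\mathrm{diag}(k_1,k_2)$ and
$$\tau_i\triangleq\frac{n_in_3}{gk_i},\qquad i=1,2.$$

Let $E\triangleq\hat RR^T$ and $\eta\triangleq Ee_3$. Then $\beta=Em$, and $\eta_3$ is the cosine of the tilt error.

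**Lemma 1.** *The dynamics of $(x,E)$ are autonomous, and their solutions are bounded for $t\ge0$. They satisfy*
$$
\begin{aligned}
\dot x_h&=g\eta_h-(N+x_3K)x_h+rJx_h,\\
\dot x_3&=x_h^TKx_h+g(\eta_3-1)-n_3x_3,\\
\dot y_h&=-y_3Kx_h+rJy_h,\qquad \dot y_3=y_h^TKx_h\qquad(y=\eta\text{ or }\beta).
\end{aligned} \tag{4}
$$

*Proof.* Equations (2) and (3) give $\dot E=\Omega_\times E$ and
$$\dot x=\Omega\times x+g(\eta-e_3)-\mathrm{diag}(n_1,n_2,n_3)x.$$
Expanding the cross products yields (4). Boundedness follows from $x^T\dot x\le2g|x|-(\min_in_i)|x|^2$. ∎

Replacing $(t,x,n_i,k_i,\lambda)$ by $(n_3t,\ n_3x/g,\ n_i/n_3,\ gk_i/n_3^2,\ \lambda/n_3)$ reduces (4) to the case $g=n_3=1$. This preserves $\tau_i$ and $(H_c)$. **The proofs and remarks in Sections III and IV use this normalization.**

**Lemma 2.** *For all positive gains, the error system has exactly four equilibria, all hyperbolic. The equilibrium $(x,E)=(0,I)$ is locally exponentially stable, and the other three are unstable.*

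*Proof.* At an equilibrium $\Omega=0$, so $x_h=0$ and $r=0$. By (4), $\eta=\varsigma e_3$ and $x_3=\varsigma-1$, with $\varsigma=\pm1$. Since $\eta^T\beta=m_3$, we get $\beta_3=\varsigma m_3$, and then $r=0$ gives $\beta_h=\pm m_h$. Each of these four pairs $(\eta,\beta)$ determines one matrix $E$.

Let $\psi$ be the angle from $m_h$ to $\beta_h$. Near $\eta=\pm e_3$,
$$\dot\psi=-\lambda|m_h||\beta_h|\sin\psi+O(|x_h|). \tag{5}$$
In the coordinates $(x_h,\eta_h,x_3,\psi)$, the linearization is block triangular, with characteristic polynomial
$$(p+1)(p\pm\lambda|m_h|^2)\prod_{i=1,2}\big(p^2+(n_i+(\varsigma-1)k_i)p+\varsigma k_i\big).$$
It has no root on the imaginary axis. It is Hurwitz only when $\varsigma=1$ and $\beta_h=m_h$. ∎

### B. Convergence of the Gravity Direction Estimate

When the channels differ, the terms in $r$ cannot be removed from (4) by a rotation about $e_3$, so the magnetometer acts on the tilt error. We therefore use a Lyapunov function whose derivative does not contain $r$.

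**Proposition 1.** *Assume that*
$$gk_i\le n_3(n_i-n_3)\quad\text{and}\quad 2gk_i\le n_3n_i,\qquad i=1,2. \tag{6}$$
*Then, for any continuous signal $r(t)$, every solution $(x,\eta)$ of (4) converges to $(0,e_3)$ or to $(-\frac{2g}{n_3}e_3,-e_3)$.*

*Proof.* Put $u\triangleq1-\eta_3$ and $\nu_i\triangleq n_i-2k_i$. Condition (6) reads $\nu_i\ge1-k_i$ and $\nu_i\ge0$. For constants $a\ge1$ and $d\in\mathbb R$, consider
$$\mathcal L\triangleq\frac a2|x_h|^2-x_h^T\eta_h+\frac12x_3^2+(x_3+2+d)u.$$
For $a=1$, this has the form of the function $\mathcal L_0$ in [3]. With sums over $i=1,2$, (4) gives
$$
\begin{aligned}
\tfrac{d}{dt}\tfrac12|x_h|^2&=\textstyle\sum_i\big[x_i\eta_i-(n_i+k_ix_3)x_i^2\big],\\
\tfrac{d}{dt}x_h^T\eta_h&=\textstyle\sum_i\big[\eta_i^2-(n_i+k_ix_3)x_i\eta_i-(1-u)k_ix_i^2\big],\\
\dot x_3&=\textstyle\sum_ik_ix_i^2-(x_3+u),\qquad\dot u=-\sum_ik_ix_i\eta_i.
\end{aligned}
$$
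Hence $\dot{\mathcal L}=-(x_3+u)^2-\mathcal Q_1-\mathcal Q_2$, where
$$\mathcal Q_i\triangleq\big[a\nu_i+k_i+(a-1)k_i(x_3+2)\big]x_i^2-(a+\nu_i-dk_i)x_i\eta_i+\eta_i^2.$$
At $x_3=-2$, the form $\mathcal Q_i$ is positive definite exactly when
$$(a+\nu_i-dk_i)^2<4(a\nu_i+k_i). \tag{7}$$

We claim that one pair $(a,d)$ with $a\ge1$ satisfies (7) for both channels. For fixed $a$, (7) says that $d$ lies in a nonempty open interval $I_i(a)$, whose center $(a+\nu_i)/k_i$ is positive. Moreover, $0\in I_i(a)$ if and only if $(a-\nu_i)^2<4k_i$. This holds for $a=\max(1,\nu_i)$: the case $\nu_i\ge1$ is trivial, and otherwise $(1-\nu_i)^2\le1-\nu_i\le k_i$.

Suppose that $I_1(a)$ and $I_2(a)$ were disjoint for all $a\ge1$. Their centers would never coincide. By continuity, the same interval, say $I_j(a)$, would always lie to the right of the other. It would then contain only positive numbers, contradicting $0\in I_j(\max(1,\nu_j))$. This proves the claim.

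Fix such a pair. Since $\dot x_3\ge-2-x_3$, we have $\liminf x_3\ge-2$. The forms $\mathcal Q_i$ are nondecreasing in $x_3$, and (7) is strict. So there is $\alpha>0$ such that, for large $t$,
$$\dot{\mathcal L}\le-\alpha W,\qquad W\triangleq|x_h|^2+|\eta_h|^2+(x_3+u)^2.$$
The bound on $x$ in Lemma 1 holds for any $r$. Thus $\mathcal L$ is bounded and $W$ is integrable. The derivative $\dot W$ does not contain $r$ and is therefore bounded. Barbalat's lemma gives $W\to0$, and the conclusion follows from the continuity of $\eta$. ∎

### C. Stability Analysis

**Theorem 1.** *Under condition (6), the equilibrium $(x,E)=(0,I)$ is AGAS and locally exponentially stable, for every $\lambda>0$ and every non-vertical field $m$. In particular, this holds under $(H_{1/2})$.*

*Proof.* Proposition 1 gives $x_h\to0$ and $\eta\to\pm e_3$, so $|\beta_h|\to|m_h|$. By (5),
$$\tfrac{d}{dt}\cos\psi=\lambda|m_h|^2(1-\cos^2\psi)+o(1).$$
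For each $\delta>0$ and large $t$, this derivative has a positive lower bound whenever $|\cos\psi|\le1-\delta$. Hence $\cos\psi\to\pm1$, and every solution converges to one of the four equilibria. By Lemma 2, the stable manifolds of the three undesired ones have positive codimension, hence measure zero. Finally, $(H_{1/2})$ implies both inequalities in (6). ∎

## IV. Sharpness of the Gain Condition

A *false lock* is a compact forward-invariant subset of $\mathbb R^3\times\mathrm{SO}(3)$, with nonempty interior, on which $\eta\ne e_3$. From any initial error in this set, the tilt error stays bounded away from zero, whatever the vehicle's motion. A false lock therefore excludes AGAS.

We use the following standard estimate (cf. [8, Ch. 9]).

**Lemma 3.** *Let $F(z,s)$ and $z_*(s)$ be $C^1$, with $F(z_*(s),s)=0$ and $A_0\triangleq\partial_zF(z_*(s_0),s_0)$ Hurwitz. There exist a norm $\|\zeta\|=(\zeta^TP\zeta)^{1/2}$ and constants $\alpha,\delta_0,\varrho_0>0$ such that*
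$$\zeta^TPF(z_*(s)+\zeta,s)\le-\alpha\|\zeta\|^2\qquad\text{for }|s-s_0|\le\delta_0,\ \|\zeta\|\le\varrho_0.$$
*In particular, without the parameter $s$, each ball $\|z-z_*\|\le\varrho$ with $0<\varrho\le\varrho_0$ is forward invariant for $\dot z=F(z)+f(t)$ as long as $\|f\|<\alpha\varrho$.*

*Proof.* Solve $PA_0+A_0^TP=-2I$. Write $F(z_*(s)+\zeta,s)=\int_0^1\partial_zF(z_*(s)+t\zeta,s)\,dt\ \zeta$, and use the continuity of $\partial_zF$. ∎

### A. Locking onto the Magnetic Field

The construction rests on the following mechanism. A large tilt error makes $x_3$ negative, which lowers the damping $N+x_3K$ in (4). If $\tau_1\ne\tau_2$, one channel loses its damping first, and this gives $x_h$ a preferred direction. The resulting tilt correction can then balance the yaw correction, with $\beta$ almost vertical.

**Theorem 2.** *Assume that $m_1m_2\ne0$, and let $\sigma\in\{-1,1\}$. Fix positive numbers $n_3,\bar n_i,\bar k_i$ whose ratios $\tau_i=\bar n_in_3/(g\bar k_i)$ satisfy*
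$$\tau_1\ne\tau_2,\qquad\min(\tau_1,\tau_2)<1-\sigma m_3.$$
*Then there is $\ell>0$ such that, for all sufficiently small $\varepsilon>0$, observer (3) with*
$$n_i=\bar n_i/\varepsilon^2,\quad k_i=\bar k_i/\varepsilon^2\quad(i=1,2),\qquad\lambda=\ell/\varepsilon^3$$
*has a false lock. Uniformly on this set, $|\hat\gamma-\sigma m_{\mathcal B}|=O(\varepsilon)$.*

*Proof.* A quarter turn of the inertial frame about $e_3$ exchanges the channels and preserves the hypotheses. We may thus assume $\tau_1<\tau_2$.

*Step 1: rescaling.* On the region $\sigma\beta_3>0$, set
$$x_h=\varepsilon\xi,\qquad\beta_h=\varepsilon\sigma b,\qquad s=-x_3,\qquad z=(\xi,b)\in\mathbb R^4.$$
Then $r=\rho/\varepsilon^2$, where $\rho\triangleq\ell\sigma(m_2b_1-m_1b_2)$. On bounded sets of $(z,s)$,
$$|\hat\gamma-\sigma m_{\mathcal B}|=|e_3-\sigma\beta|=O(\varepsilon),\qquad\eta_3=\sigma m_3+O(\varepsilon), \tag{8}$$
where the second estimate uses $\eta^T\beta=m_3$. Put $\mu_i\triangleq\bar k_i(\tau_i-s)$ and $\bar K\triangleq\mathrm{diag}(\bar k_1,\bar k_2)$. System (4) gives
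$$\varepsilon^2\dot z=F(z,s)+O(\varepsilon),\qquad\dot s=G(z,s)+O(\varepsilon), \tag{9}$$
with
$$F\triangleq\begin{pmatrix}-\mathrm{diag}(\mu_1,\mu_2)\xi+\rho J\xi\\-\bar K\xi+\rho Jb\end{pmatrix},\qquad G\triangleq1-\sigma m_3-s-\xi^T\bar K\xi.$$
The remainder in the $\xi$-equation is $\varepsilon\eta_h$, and that in the $b$-equation is $(1-\sigma\beta_3)\bar K\xi$. All remainders are uniform in the remaining degree of freedom, the rotation of $E$ about $\beta$.

*Step 2: a stable branch of zeros of $F$.* Let $q\triangleq m_2/m_1\ne0$ and $\kappa\triangleq\bar k_2/\bar k_1$. For $s$ slightly above $\tau_1$, we have $\mu_1<0<\mu_2$. Define $\theta$ by
$$\theta^2=-\mu_1/\mu_2,\qquad q\theta<0,$$
so that $\theta\to0$ as $s\downarrow\tau_1$. Set
$$\rho_*\triangleq\mu_2\theta,\qquad D\triangleq1+q\kappa\theta,\qquad A\triangleq\frac{\rho_*^2}{\ell\sigma m_1\bar k_1D}.$$
For fixed $s$, substitute $\xi=AX$, $b=(A\bar k_1/\rho_*)Y$ and $\rho=\rho_*Z$. The system $z'=F(z,s)/\mu_2$ becomes
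$$
\begin{aligned}
X_1'&=\theta^2X_1-\theta ZX_2,&\quad Y_1'&=-\theta(X_1+ZY_2),\\
X_2'&=-X_2+\theta ZX_1,&\quad Y_2'&=\theta(ZY_1-\kappa X_2),
\end{aligned}
$$
with $Z=(qY_1-Y_2)/D$. It has the equilibrium $X=(1,\theta)$, $Y=(\kappa\theta,-1)$, at which $Z=1$. Let $z_*(s)$ be the corresponding zero of $F$.

Linearize at this point, keep the same letters for the variations, and write $p$ for the derivative:
$$
\begin{aligned}
(p-\theta^2)X_1+\theta X_2&=-\theta^2Z,&\quad pY_1+\theta Y_2&=f_1\triangleq\theta(Z-X_1),\\
-\theta X_1+(p+1)X_2&=\theta Z,&\quad-\theta Y_1+pY_2&=f_2\triangleq\kappa\theta(\theta Z-X_2).
\end{aligned}
$$
The two blocks have determinants $\Delta\triangleq p(p+1-\theta^2)$ and $p^2+\theta^2$. Solving them gives
$$\Delta f_1=\theta(p^2+p+2\theta^2)Z,\qquad\Delta f_2=\kappa\theta^2(p^2-\theta^2p+2\theta^2)Z,$$
$$D(p^2+\theta^2)Z=(qp-\theta)f_1-(p+q\theta)f_2.$$
Closing this scalar loop shows that $D$ times the characteristic polynomial is
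$$
\begin{aligned}
\sum_{j=0}^4\chi_jp^j={}&D\Delta(p^2+\theta^2)+\theta(\theta-qp)(p^2+p+2\theta^2)\\
&+\kappa\theta^2(p+q\theta)(p^2-\theta^2p+2\theta^2).
\end{aligned}
$$
As $\theta\to0$ with $q\theta<0$,
$$\chi_4\to1,\quad\chi_3\to1,\quad\chi_2\sim|q\theta|,\quad\chi_1\sim2\theta^2,\quad\chi_0\sim2\theta^4.$$
All coefficients are eventually positive, and
$$\chi_1\chi_2\chi_3-\chi_1^2\chi_4-\chi_0\chi_3^2\sim2|q||\theta|^3>0.$$
By the Hurwitz criterion [9], $\partial_zF(z_*(s),s)$ is Hurwitz on an interval $(\tau_1,s_1)$ that does not depend on $\ell$. Decrease $s_1$ so that $D>0$ on this interval and
$$s_1<\min\{(\tau_1+\tau_2)/2,\ 1-\sigma m_3\}.$$

*Step 3: the slow variable.* Along the branch,
$$G(z_*(s),s)=1-\sigma m_3-s-\frac{(\mu_1\mu_2)^2(1+\kappa\theta^2)}{\ell^2m_1^2\bar k_1D^2}.$$
On $(\tau_1,s_1)$, the quantities $|\mu_1\mu_2|$ and $|\theta|$ increase with $s$, while $D$ decreases. So $G(z_*(s),s)$ is strictly decreasing. Fix $s_0\in(\tau_1,s_1)$. Since $s_0<1-\sigma m_3$, we can choose $\ell>0$ with $G(z_*(s_0),s_0)=0$.

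*Step 4: the invariant set.* Apply Lemma 3 at $s_0$, with $[s_0-\delta_0,s_0+\delta_0]\subset(\tau_1,s_1)$. Put $\zeta\triangleq z-z_*(s)$ and consider the tube
$$|s-s_0|\le\delta_0,\qquad\|\zeta\|\le\varrho.$$
By Step 3, we can fix $\varrho\in(0,\varrho_0]$ so small that $G>0$ on the face $s=s_0-\delta_0$ and $G<0$ on the face $s=s_0+\delta_0$. The tube does not depend on $\varepsilon$. For small $\varepsilon$, (9) shows that $\dot s$ points strictly inward on both faces. On the lateral boundary $\|\zeta\|=\varrho$,
$$\tfrac12\tfrac{d}{dt}\|\zeta\|^2\le\varepsilon^{-2}\big(-\alpha\varrho^2+O(\varepsilon)\big)+O(1)<0,$$
where the term $O(1)$ comes from $z_*'(s)\dot s$.

Hence the set of all $(x,E)$ with $\sigma\beta_3>0$ and $(z,s)$ in the tube is forward invariant. For small $\varepsilon$ it is compact. It has nonempty interior because $E\mapsto Em$ maps SO(3) continuously onto the unit sphere. By (8) and $|m_3|<1$, it is a false lock with the stated property. ∎

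Let $c^*(m)$ be the supremum of the numbers $c$ such that, for the field $m$, every positive tuning satisfying $(H_c)$ makes $(0,I)$ AGAS.

**Corollary 1.** *For every non-vertical field, $c^*(m)\ge1/2$. If $m_1m_2\ne0$, then*
$$\frac12\le c^*(m)\le\frac1{1+|m_3|}. \tag{10}$$
*For any $\delta>0$, (10) remains true if only tunings with $k_1=k_2$ and $n_1\le n_2\le(1+\delta)n_1$ are allowed. In both cases, $\inf_mc^*(m)=1/2$.*

*Proof.* The lower bound is Theorem 1. Let $c>1/(1+|m_3|)$. Apply Theorem 2 with $\sigma m_3=-|m_3|$ and
$$\bar k_1=\bar k_2=1,\qquad1/c<\bar n_1<1+|m_3|,\qquad\bar n_2=(1+\delta)\bar n_1.$$
Condition $(H_c)$ reads $1\le c(\bar n_i-\varepsilon^2)$, which holds for small $\varepsilon$. This proves the upper bound. The last statement follows by letting $|m_3|\to1$. ∎

**Remarks.**

1) For the field $m\approx(0.434,-0.0091,0.9008)$ used in the simulations of [3], (10) gives $0.5\le c^*(m)\le0.527$.

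2) If $m_1m_2m_3\ne0$, we may take $c<1$ in the proof. Each of the two tunings, used on both channels, is then AGAS by [3, Theorem 1]. Their combination has a false lock, although they differ in only one gain and by an arbitrarily small relative amount. All poles at $(0,I)$ are real and negative, because $p^2+n_ip+k_i<0$ at $p=-1$.

3) The inequalities in Step 4 are strict. The false lock therefore persists under small changes of the gains and the field.

4) Observer 2 of [3] adds the quadratic term $-k\,x\times(x\times e_3)$ to $\mathrm{diag}(n_1,n_2,n_3)x$ in (3), with $k=k_1=k_2$. This cancels the terms $x_3Kx_h$ and $x_h^TKx_h$ in (4). The function $\frac k2|x_h|^2+1-\eta_3$, used in [3], then has derivative $-k\,x_h^TNx_h$ even when $n_1\ne n_2$. By LaSalle's theorem, $x_h$ and $\eta_h$ tend to zero. So the quadratic term, which was introduced to allow complex poles, also removes the false locks of Corollary 1.

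### B. Sharpness for Each Pitch Tuning

Theorem 2 concerns high gains. The next result shows that the second inequality in (6) cannot be waived for any individual pitch tuning.

**Theorem 3.** *Fix positive gains $n_1,n_3,k_1,k_2$ with $2gk_1>n_3n_1$. There exist a non-vertical field $m$, close to $e_3$, and a gain $\lambda>0$ such that observer (3) has a false lock for all sufficiently large $n_2$. For large $n_2$, the roll channel satisfies (6).*

*Proof.* Since $\tau_1<2$, there is $C\in(-1,0)$ with $1-C>\tau_1$. Define
$$S\triangleq\sqrt{1-C^2},\quad U_*\triangleq\sqrt{k_1(1-C-\tau_1)},\quad L_2\triangleq-\frac{CU_*}{S^2},\quad B\triangleq\frac{1+C^2}{S^2}.$$
Let $L_1>0$, to be chosen below. For large $\lambda$, take the unit field with $m_h=(-L_2,L_1)^T/\lambda$ and $m_3>0$. Then $r=L_1\beta_1+L_2\beta_2$ and $|\beta-\eta|=|m-e_3|=O(1/\lambda)$.

Put $U\triangleq k_1x_1$ and $z\triangleq(U,x_3,\eta_1,\eta_3)$, on the region $\eta_2>0$. For bounded $z$ and $|x_2|\le1$, (4) agrees with
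$$
\begin{aligned}
\dot U&=k_1\eta_1-(n_1+k_1x_3)U,&\quad\dot\eta_1&=-\eta_3U-(L_1\eta_1+L_2\eta_2)\eta_2,\\
\dot x_3&=U^2/k_1+\eta_3-1-x_3,&\quad\dot\eta_3&=U\eta_1,
\end{aligned} \tag{11}
$$
up to an error $O(|x_2|+1/\lambda)$ that does not depend on $n_2$. Here $\eta_2=(1-\eta_1^2-\eta_3^2)^{1/2}$.

System (11) has the equilibrium $z_*=(U_*,-\tau_1,0,C)$, with Jacobian
$$\begin{pmatrix}0&-k_1U_*&k_1&0\\2U_*/k_1&-1&0&1\\-C&0&-L_1S&-BU_*\\0&0&U_*&0\end{pmatrix}$$
and characteristic polynomial
$$(p^2+L_1Sp+BU_*^2)(p^2+p+2U_*^2)+Ck_1(p^2+p-U_*^2).$$
As $L_1\to\infty$, two roots tend to those of the Hurwitz polynomial $p^2+p+2U_*^2$, and one real root tends to zero. The fourth is real and tends to $-\infty$, because the roots sum to $-1-L_1S$. The product of the four roots is $U_*^2(2BU_*^2-Ck_1)>0$, so the small root is negative. Fix $L_1$ so that the Jacobian is Hurwitz.

Take a small ball $\|z-z_*\|\le\varrho$ from Lemma 3, on which $\eta_2>0$ and $\eta_3<0$. Choose $\delta$ small and $\lambda$ large, so that the error in (11) has norm below $\alpha\varrho$ whenever $|x_2|\le\delta$. On this set, $\dot x_2=-n_2x_2+O(1)$ uniformly in $n_2$. For large $n_2$, the faces $x_2=\pm\delta$ are thus crossed inward. The set of $(x,E)$ with $\eta_2>0$, $\|z-z_*\|\le\varrho$ and $|x_2|\le\delta$ is a false lock. ∎

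## V. An Explicit Example

Outside condition (1), a false lock needs neither high gains nor a special field. Take, in SI units,
$$n_1=n_2=n_3=2,\qquad gk_1=6,\qquad gk_2=10/77. \tag{12}$$
The poles at $(0,I)$ are $-1\pm\mathrm i\sqrt5$, $-1\pm\sqrt{67/77}$, $-2$ and $-\lambda|m_h|^2$. The verification below is exact and uses no simulation.

**Proposition 2.** *For every $\delta>0$ there is $\lambda_0>0$ such that, for every non-vertical field and every $\lambda\in[0,\lambda_0]$, the tuning (12) has a false lock on which the tilt error is within $\delta$ of $\pi/2$.*

*Proof.* Replace $(x,k_i)$ by $(x/g,gk_i)$, so that $g=1$. Express horizontal vectors in the direct orthonormal basis $(1,15)/\sqrt{226}$, $(-15,1)/\sqrt{226}$. In this basis,
$$M\triangleq K^{-1}=\begin{pmatrix}23/3&1/2\\1/2&1/5\end{pmatrix}.$$
With $w\triangleq Kx_h$ and $r=0$, (4) reads
$$
\begin{aligned}
M\dot w&=\eta_h-2Mw-x_3w,&\quad\dot\eta_h&=-\eta_3w,\\
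\dot x_3&=w^TMw+\eta_3-1-2x_3,&\quad\dot\eta_3&=\eta_h^Tw.
\end{aligned}
$$
The point $w=(0,1)$, $x_3=-2/5$, $\eta=(1,0,0)$ is an equilibrium. It describes an estimate that is tilted by $90^\circ$ and whose error turns about the true vertical at $1$ rad/s.

In the coordinates $(w_1,w_2,x_3,\eta_2,\eta_3)$, the eigenvalues of the linearization are the zeros of
$$\det\begin{pmatrix}\frac{23}3p+\frac{224}{15}&\frac p2+1&0&0&0\\\frac p2+1&\frac p5&1&-1&0\\-1&-\frac25&p+2&0&-1\\0&0&0&p&1\\-1&0&0&-1&p\end{pmatrix}.$$
Multiplied by $300$, this determinant equals
$$385p^5+1366p^4+2047p^3+1958p^2+762p+292.$$
Write it as $P_e(-p^2)+pP_o(-p^2)$, with
$$P_e(y)=1366y^2-1958y+292,\qquad P_o(y)=385y^2-2047y+762.$$
At $y=0,\frac14,1,2,5$, the signs of $(P_e,P_o)$ are
$$(+,+),\quad(-,+),\quad(-,-),\quad(+,-),\quad(+,+).$$
The roots of $P_e$ and $P_o$ are thus positive and simple, and they interlace, starting with a root of $P_e$. By the Hermite–Biehler theorem [9], the quintic is Hurwitz.

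Since $|r|\le\lambda$ for every field, the yaw correction is a uniformly small perturbation when $\lambda$ is small. Lemma 3, applied to a sufficiently small ball, gives a forward-invariant neighborhood of the equilibrium. Its preimage under $(x,E)\mapsto(x,Ee_3)$ is the required false lock. ∎

## VI. Conclusion

The almost global stability theorem for Observer 1 of [3] depends on the equality of the pitch and roll gains. Under the same gain condition, and for any field with three nonzero components, an arbitrarily small relative mismatch can lock a high-gain observer onto the magnetic field line. Halving the admissible attitude gain restores almost global stability for every mismatch, and no larger factor works for all fields. For a fixed field, we have only bounded $c^*(m)$. Its exact value remains open, and the upper bound in (10) is proved only when $m_1m_2\ne0$.

## References

[1] S. Bonnabel, P. Martin, and P. Rouchon. A non-linear symmetry-preserving observer for velocity-aided inertial navigation. In *American Control Conference*, pages 2910–2914, 2006.

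[2] S. Bonnabel, P. Martin, and P. Rouchon. Symmetry-preserving observers. *IEEE Trans. on Automatic Control*, 53(11):2514–2526, 2008. arXiv:math/0612193.

[3] M.-D. Hua, P. Martin, and T. Hamel. Velocity-aided attitude estimation for accelerated rigid bodies. arXiv:1411.3953, 2014. See also: Stability analysis of velocity-aided attitude observers for accelerated vehicles. *Automatica*, 63:11–15, 2016.

[4] M. Benallegue, A. Benallegue, R. Cisneros, and Y. Chitour. Velocity-aided IMU-based attitude estimation. arXiv:2002.10205, 2020.

[5] P. Martin, I. Sarras, M.-D. Hua, and T. Hamel. A global exponential observer for velocity-aided attitude estimation. arXiv:1608.07450, 2016.

[6] M. Wang and A. Tayebi. Nonlinear attitude estimation using intermittent linear velocity and vector measurements. arXiv:2109.10872, 2021.

[7] G. Sidorenko and J. Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.

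[8] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[9] F. R. Gantmacher. *The Theory of Matrices*, volume 2, chapter XV. Chelsea, 1959.
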